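# QoS Driven Channel Selection in Multi-User Restless Bandits: A Counterexample, a Repair and a Short Regret Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the distributed RQoS-UCB policy of Modi, Mary and Moy, in which secondary users share restless Markov channels without communicating and rate them by availability and quality. Their main theorem asserts logarithmic regret. We show that this fails for the published index: for all positive values of its two coefficients and any number of users, some instance has linear regret. We then make two changes to the index, neither of which suffices alone, and keep the rest of the protocol. For the repaired policy we prove logarithmic regret uniformly over time, in the full model of the original theorem. The proof is short and self-contained. It never requires the users to learn the order of the channels.**

***Index Terms*—Opportunistic Spectrum Access, Restless Bandits, Multi-User Learning, Logarithmic Regret.**

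## I. Introduction

### A. Restless Bandits and Spectrum Access

In opportunistic spectrum access, $U$ secondary users look for transmission opportunities on $K\ge U$ licensed channels. A user senses one channel per slot, and users who transmit on the same channel collide. The channels are *restless*: they evolve whether or not they are sensed. The *regret* of a policy is its expected loss relative to placing one user permanently on each of the $U$ best channels.

Modi, Mary and Moy [1] rate a channel by both availability and quality. Their main result, [1, Theorem 4], asserts that distributed RQoS-UCB has regret $O(\log n)$ after $n$ slots. **We do not prove that statement as printed, because its conclusion is false for the published index.** We refute it, and then prove it for a repaired index.

### B. Related Work

The policy of [1] combines the upper confidence bounds of Auer *et al.* [2], the regenerative blocks of Tekin and Liu [3], and the random ranks of Anandkumar *et al.* [4]. These works, with [1], are the closest to ours. The analysis in [1] has three parts. It applies Lezaud's inequality [5] to a chain assembled from regenerative cycles. It accounts for rewards by merging and splitting blocks, as in [3]. Finally, it imports from [4] bounds on the time spent with wrongly ordered indices and on the absorption time of a chain of user configurations.

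Logarithmic regret is also known for other protocols. Liu, Liu and Zhao [6] handle restless channels with epochs of growing length. For independent rewards, Gai and Krishnamachari [7] design a rule that learns the $k$-th best channel, and Besson and Kaufmann [8] replace ranks by a musical-chairs rule. The idea of charging collisions to the learning errors that disturb an allocation comes from [4] and [8].

Our concentration bound is of a known type. See [9] for the Poisson equation method, [10] for an application of such bounds to bandits, and [11] for a short proof of the sharp spectral inequality. The supermartingale we use is a classical device of Donsker–Varadhan theory; see also [12]. Our potential function adapts the gambling-team argument for the waiting time of a run [13].

### C. Contributions

- We show that the published index can abandon the best channel forever (Theorem 1).
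- We prove logarithmic regret for a repaired index (Theorem 3). For the two-state channels of [1], the result covers every pair of coefficients allowed by the argument there.
- We replace all three parts of the earlier analysis. A truncated index has logarithmic total variation, so a user rarely moves while keeping its rank. A simple potential bounds the rank changes by those moves. Comparing policy and benchmark on the same channel trajectories removes the reward accounting.

### D. Paper Structure

Section II gives the model and the counterexample. Section III repairs the index and analyzes one user. Section IV treats the network, and Section V concludes. All proofs are in the appendices.

## II. Model and Problem Formulation

### A. System Model

Let $K\ge2$ and $1\le U\le K$. The channel states $X^i_t$ are independent, stationary, irreducible finite Markov chains, with transition matrices $P^i$ and stationary laws $\pi^i$. The users do not influence them. State $x$ has an availability reward $r^i(x)\in[0,1]$. In [1] the states are *occupied* and *free*, with rewards $0$ and $1$.

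A user sensing channel $i$ in slot $t$ observes $X^i_t$ and a quality $R_t\in[0,\rho]$. The quality is drawn with fresh randomness and has mean $G^i(X^i_t)$. For the energy detector of [1], one can take $\rho=1/c_e$. The user earns $r^i(X^i_t)R_t$ if it is alone on the channel, and nothing otherwise.

Put $g^i=r^iG^i$ and $\mu_i=\sum_x\pi^i(x)g^i(x)$. Number the channels so that $\mu_1\ge\dots\ge\mu_K$. Let $O^i_t$ be the indicator that exactly one user is on channel $i$ in slot $t$. The regret, with collisions counted as in [1, Appendix D], is

$$
\Phi(n)=n\sum_{i=1}^U\mu_i-\mathbb E\sum_{t=1}^n\sum_{i=1}^K g^i(X^i_t)\,O^i_t. \tag{1}
$$

### B. Blocks, Ranks and the Published Index

Slots are grouped into frames of length $W\ge1$. A user's *regenerative state* $\zeta^i$ is the first state it ever sees on channel $i$. In a *block* on channel $i$, the user stays until it has seen $\zeta^i$ twice, and then completes the current frame. The slots from the first visit up to, but excluding, the second are *recorded*. They form the sub-block SB2 of [1].

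**Algorithm 1** (the protocol of [1], run by each user)

1. Play one block on every channel, in a fixed common order. Set the rank $k=1$.
2. Make a *decision*. After a collision, *redraw* $k$ uniformly from $\{1,\dots,U\}$; otherwise keep $k$. Select the channel with the $k$-th largest index, breaking ties by a fixed rule.
3. Play one block on that channel and return to step 2.

A user must redraw if it shared its channel in the last slot of the block, and must not redraw if it was alone throughout the block. In the remaining cases, any rule based on the past is allowed.

At a decision of a given user, let $T^i\ge1$ be its number of recorded slots on channel $i$, and let $m=\sum_iT^i$. Let $\bar S^i$ be the average availability reward over those slots. Let $\hat G^i$ be the average quality over the free ones, or $0$ if there are none. For coefficients $\alpha$ and $\beta$, set

$$
M^i=\max_l\hat G^l-\hat G^i,\qquad
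A^i=\sqrt{\frac{\alpha\ln m}{T^i}},\qquad
Q^i=\frac{\beta M^i\ln m}{T^i}.
$$

The index of [1] is

$$
\bar S^i+A^i-Q^i. \tag{2}
$$

### C. Failure of the Published Index

**Theorem 1** (Linear regret). *For every $U\ge1$ there is an instance with $K=U+1$ two-state channels and distinct means $\mu_i$ such that, for all $\alpha,\beta>0$ and $W\ge1$, Algorithm 1 with index (2) satisfies*

$$\liminf_{n\to\infty}\Phi(n)/n>0.$$

*The instance meets the requirements that [1, Condition 1] places on the chains and the qualities.*

*Proof:* See Appendix A. ∎

The remaining requirement of [1, Condition 1] is a lower bound on $\beta$. As printed, it divides by $\min_iM^i$, which is always zero, so no finite $\beta$ meets it. By Theorem 1, no finite replacement for that threshold can rescue the claim. The case $U=1$ applies equally to [1, Theorem 2].

Two steps of [1, Appendix A] fail. The argument after its equation (30) assumes that the best channel has far more than $\ln t$ samples, which the policy does not ensure. Also, its equation (23) applies Lezaud's inequality to a multiple of $\mathbf 1\{X=q\}-G^i_q\pi^i_q$, which is centered only when $G^i_q=1$.

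## III. Single-User Learning with a Repaired Index

Give each recorded slot on channel $i$ the *score* $Z_t=r^i(X^i_t)R_t/\rho\in[0,1]$. Let $\bar Z^i$ be the user's average score on that channel. We replace (2) by

$$
B^i=\bar Z^i+A^i-\min\{Q^i,\;A^i/2\}. \tag{3}
$$

The empirical mean now estimates the reward that defines the regret, and the quality penalty can cancel at most half of the exploration bonus.

Write $z^i=g^i/\rho$ and $\theta_i=\mu_i/\rho$. By irreducibility, the range of $I-P^i$ consists of all functions with $\pi^i$-mean zero. Hence there is a function $h^i$ with

$$h^i-P^ih^i=z^i-\theta_i.$$

Define

$$
\sigma=\max_i\,(\max h^i-\min h^i),\qquad
\Delta=\min_{1\le i\le\min(U,K-1)}(\theta_i-\theta_{i+1}).
$$

**Condition 1.** *$\Delta>0$, $\beta\ge0$ and $\alpha\ge4+32\sigma$.*

This asks no more than [1] does. The bound there divides by the same gaps. Its proof also imposes a condition on $\alpha$, just before its equation (33), which together with its lower bound on the qualities forces $\alpha\ge84/\gamma_{\min}$. Here $\gamma_{\min}=\min_i\gamma^i$, and $\gamma^i$ is the eigenvalue gap of the multiplicative symmetrization of $P^i$.

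For a two-state chain with $d=p^i_{01}+p^i_{10}$, we have $|h^i(1)-h^i(0)|\le1/d$ and $\gamma^i=1-(1-d)^2\le\min(1,2d)$. Thus $4+32\sigma\le68/\gamma_{\min}$.

A decision is a *drift* if the user changes channel without redrawing. It is a *fault* if it is a drift or selects a channel $i>U$. The next bound holds whatever the other users do.

**Theorem 2** (Faults of one user). *Under Condition 1 and with index (3), the expected number of faults of any user in $n$ slots is at most*

$$
\Lambda(n)=\frac{(22\alpha+9\beta\rho)\,K\,(1+\ln n)}{\Delta^2}.
$$

*Proof:* See Appendix B. ∎

## IV. Distributed Multi-User Learning and Access

The interaction between users is controlled by one lemma, which holds for any index.

**Lemma 1** (Redraws are controlled by drifts). *Let $N_{\rm r}$ and $N_{\rm d}$ be the total numbers of redraws and drifts in $n$ slots. Put $\kappa=U+U^2+\dots+U^U\le2U^U$. Then*

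$$\mathbb EN_{\rm r}\le\kappa\,(1+\mathbb EN_{\rm d}).$$

*Proof:* See Appendix C. ∎

Let $H$ be the largest expected time for a channel to go from a state $x$ to a state $y$ in at least one step, over all channels and all $x,y$. Put $D=2H+W$. Finishing a block takes at most two further visits to the regenerative state and the rest of a frame. So, given any history, the expected remaining length of a user's block is at most $D$.

**Theorem 3** (Regret of the repaired policy). *Suppose that Condition 1 holds and all users run Algorithm 1 with index (3). Then, for every $n\ge1$,*

$$
\Phi(n)\le 6\rho\,D\,U^{U+2}\;\frac{(22\alpha+9\beta\rho)\,K}{\Delta^2}\,(1+\ln n).
$$

*Proof:* See Appendix D. ∎

This has the form $X_3\log n+X_4$ asserted in [1], and $U=1$ gives the single-user case. We do not reproduce the constants claimed there. In particular, our factor $\kappa$ is cruder than the factor $\binom{2U-1}{U}$ used in [1] and [4].

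*Remark 1 (Neither change suffices alone).* Without the cap on $Q^i$, Appendix A applies unchanged with $\bar Z^i$ in place of $\bar S^i$.

Suppose instead that we cap $Q^i$ but keep $\bar S^i$. Appendices B–D then apply to the score $Z_t=r^i(X^i_t)$, under Condition 1 for that score. They show that the users occupy the $U$ most *available* channels in all but $O(\log n)$ expected slots. The regret is therefore linear for $U=1$ and two channels with availabilities $1/2,\,1/3$ and qualities $2,\,6$.

*Remark 2 (The order need not be learned).* Take $U=K=2$ and $\beta=0$, and suppose both users start a block with rank 2. Suppose user $j$ has $\bar Z^j=1$ and fewer samples from channel $j$ than from the other channel, for $j=1,2$. Then user 1 stays on channel 2 and user 2 stays on channel 1. They never collide, and their index orders remain opposite forever. This is why we count drifts rather than wrongly ordered indices.

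*Remark 3 (Weaker feedback).* Suppose collisions are noticed only in free slots, and a user redraws after each block in which it noticed one. Then Theorem 3 holds with $D+H$ in place of $D$. The only change is that, in Appendix D, a user sharing a channel first waits for a free slot.

## V. Conclusion

The published RQoS-UCB index can have linear regret. Averaging the actual reward and capping the quality penalty restores the logarithmic guarantee for any number of users, with the blocks, frames and random ranks unchanged. The proof bounds faults by the variation of the index, redraws by faults, and regret by the sum of the two.

## Appendix A: Proof of Theorem 1

Let all states be independent over time. Channel 1 is free with probability $1/2$ and has constant quality $2$. Each channel $i=2,\dots,U+1$ is free with probability $1/(3i)$ and has constant quality $3$. Thus $\mu_i=1/i$, and channel 1 is best in both reward and availability.

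All transition probabilities are positive. The chains are therefore irreducible and aperiodic, with irreducible multiplicative symmetrizations. The lower bound on qualities in [1, Condition 1] is less than $2$, so it holds too.

Choose $N$ such that $1+\sqrt{\alpha\ln m}-\beta\ln m<0$ for all $m\ge N$. During initialization all users see the same states. Let $E$ be the event that, during initialization:

- every block begins with a free slot;
- the second slot of the block on channel 1 is free;
- the first slot of the block on channel 2 is followed by $N$ occupied slots.

Then $\mathbb P(E)>0$. On $E$, every user ends initialization with

$$T^1=1,\qquad M^1=1,\qquad M^i=0\ \ (i\ge2),\qquad m\ge N.$$

So index (2) is negative for channel 1 and positive for the other $U$ channels. No rank in $\{1,\dots,U\}$ selects channel 1. The displayed relations therefore persist, and channel 1 is never sensed again.

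The states in each slot are independent of the past. Hence the conditional expected regret of every slot is nonnegative, and it is at least $\mu_1-\mu_{U+1}\ge1/2$ when channel 1 is unused. Initialization ends almost surely, so $\liminf_n\Phi(n)/n\ge\mathbb P(E)/2$. ∎

## Appendix B: Proof of Theorem 2

We use two textbook facts.

- *Hoeffding's lemma:* if $Z\in[0,1]$, then $\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{\lambda^2/8}$.
- *Ville's inequality:* a nonnegative supermartingale started at $1$ ever reaches $b>0$ with probability at most $1/b$.

Fix a user, consider its decisions in the first $n$ slots, and put $\ell=1+\ln n$.

**Step 1: Few decisions use inaccurate estimates.** Fix a channel and omit its label. Normalize $\min h=0$. For $\lambda>0$, put $u=1+\lambda h\ge1$ and $c=\sigma+1/8$. Since $Pu=u-\lambda(z-\theta)$,

$$
\frac{Pu}{u}=1-\lambda(z-\theta)+\lambda^2\,\frac{h\,(z-\theta)}{u}\le e^{-\lambda(z-\theta)+\lambda^2\sigma}. \tag{4}
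$$

Let $\mathcal G_t$ contain everything before slot $t$, together with all channel states in slot $t$. It determines whether slot $t$ is recorded on this channel. Given $\mathcal G_t$, the variables $Z_t$ and $X_{t+1}$ are independent. By (4) and Hoeffding's lemma,

$$
\Pi_t=\prod_{\tau<t,\ \tau\text{ recorded}}e^{\lambda(Z_\tau-\theta)-c\lambda^2}\,\frac{u(X_{\tau+1})}{u(X_\tau)}
$$

is a nonnegative $(\mathcal G_t)$-supermartingale with $\Pi_1=1$.

At a decision, every recorded cycle has run from $\zeta$ back to $\zeta$. The ratios cancel, leaving $\Pi_t=\exp\{\lambda T(\bar Z-\theta)-c\lambda^2T\}$. Apply Ville's inequality with $\lambda=\varepsilon/(2c)$, and repeat the argument for $1-Z$. For each $s\ge1$ and $\varepsilon>0$, this gives

$$
\mathbb P\big(\text{some decision has }T=s\text{ and }|\bar Z-\theta|>\varepsilon\big)\le2e^{-s\varepsilon^2/(4c)}. \tag{5}
$$

Call a decision *accurate* if $|\bar Z^i-\theta_i|\le A^i/2$ for all $i$. For $\varepsilon=\frac12\sqrt{\alpha\ln m/s}$, the bound (5) is at most $2m^{-2}$, because $\alpha\ge32c$. Each value $m\in\{2,\dots,n\}$ occurs at no more than one decision. Summing over channels, over $m$ and over $s\le m$, the expected number of inaccurate decisions is at most

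$$K\sum_{m=2}^n m\cdot2m^{-2}\le2K\ell.$$

**Step 2: The selected index usually identifies the channel.** Call a decision *regular* if it is accurate and the selected channel $a$ has $T^a\ge L:=9\alpha\ell/\Delta^2$. Each block increases the count of its channel, so each channel is selected at most $L$ times with a count below $L$. The number $J$ of irregular decisions therefore satisfies

$$
\mathbb EJ\le K\ell\,(9\alpha/\Delta^2+2). \tag{6}
$$

At an accurate decision, (3) gives $\theta_i\le B^i\le\theta_i+\frac32A^i$ for every $i$. At least $U$ indices are then at least $\theta_U$, so the selected index satisfies $B^a\ge\theta_U$. At a regular decision we also have $A^a\le\Delta/3$. Consequently $\theta_a\ge\theta_U-\Delta/2$, and so

$$
a\le U\qquad\text{and}\qquad B^a\in[\theta_a,\;\theta_a+\Delta/2]. \tag{7}
$$

These $U$ intervals lie in $[0,3/2]$ and are at distance at least $\Delta/2$ from one another.

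Put $\tilde B^i=\min(B^i,3/2)$, and write $\delta$ for the change in a quantity between consecutive decisions. Suppose two consecutive decisions are regular and the second is a drift. They use the same rank $k$ and select different channels. By (7), the $k$-th largest entry of $\tilde B$ changes by at least $\Delta/2$. Order statistics are 1-Lipschitz in the maximum norm, so

$$
\max_i|\delta\tilde B^i|\ge\Delta/2. \tag{8}
$$

**Step 3: The truncated indices have logarithmic variation.** We have $B^i=\bar Z^i+f(A^i,M^i)$, where

$$f(A,M)=\max\{A-(\beta/\alpha)MA^2,\;A/2\}.$$

Since $f\ge3/2$ whenever $A\ge3$, replacing $A^i$ by $\tilde A^i=\min(A^i,3)$ does not change $\tilde B^i$.

The first branch of $f$ is active only when $(\beta/\alpha)MA\le1/2$, and there its slope in $A$ lies in $[0,1]$. So $f$ is 1-Lipschitz in $A$. For $A\le3$, it is $(9\beta/\alpha)$-Lipschitz in $M$. As $|\delta M^i|\le2\sum_l|\delta\hat G^l|$, we obtain

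$$
\max_i|\delta\tilde B^i|\le\sum_i\Big(|\delta\bar Z^i|+|\delta\tilde A^i|+\frac{18\beta}{\alpha}|\delta\hat G^i|\Big).
$$

The $s$-th term of a sequence in $[0,1]$ changes its running average by at most $1/s$. Thus $\bar Z^i$ has total variation at most $\ell$, and $\hat G^i$ has total variation at most $\rho\ell$.

Next, $\ln A^i=\frac12(\ln\alpha+\ln\ln m-\ln T^i)$. Both $\ln\ln m$ and $\ln T^i$ are nondecreasing, and each increases by at most $\ln n$ in total. The map $y\mapsto\min(e^y,3)$ is 3-Lipschitz, so $\tilde A^i$ has total variation at most $3\ell$. Hence, on every sample path,

$$
\sum_{\text{decisions}}\max_i|\delta\tilde B^i|\le K\ell\,(4+18\beta\rho/\alpha). \tag{9}
$$

**Step 4: Counting faults.** Set aside the first decision, the irregular decisions and their immediate successors. By (7), every remaining fault is a drift, and it satisfies (8). By (6) and (9), the expected number of faults is at most

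$$
1+2K\ell\Big(\frac{9\alpha}{\Delta^2}+2\Big)+\frac{2K\ell}{\Delta}\Big(4+\frac{18\beta\rho}{\alpha}\Big)\le\Lambda(n),
$$

where we used $\Delta\le1$ and $\alpha\ge4$. ∎

## Appendix C: Proof of Lemma 1

List all decisions in time order, ordering simultaneous ones by user number. For the analysis, carry out the resulting moves one at a time. The allocation in every slot after initialization appears as a stage of this process.

Call a user *settled* if it has made a decision and has been alone on its channel at every stage since its latest decision. A settled user does not redraw. When $s$ users are settled, put

$$V=U+U^2+\dots+U^s\in[0,\kappa].$$

Initially $s=0$ and $V=0$. There are three kinds of decision.

- *No redraw and no move.* Nobody becomes unsettled, so $V$ does not decrease.
- *A drift.* Then $V$ decreases by at most $\kappa$.
- *A redraw.* The deciding user is unsettled. Its $U$ possible ranks lead to $U$ distinct channels, of which the other users occupy at most $U-1$. With conditional probability at least $1/U$ it lands alone, becomes settled and unsettles nobody. The new potential therefore has conditional mean at least $\frac1U(U+\dots+U^{s+1})=V+1$.

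The kind of a decision is determined before its random rank is drawn, and there are at most $Un$ decisions. Summing the expected increments gives

$$\kappa\ge\mathbb EV_{\rm final}\ge\mathbb EN_{\rm r}-\kappa\,\mathbb EN_{\rm d}.\qquad∎$$

## Appendix D: Proof of Theorem 3

Call a slot *good* if each of the channels $1,\dots,U$ holds exactly one user, and *bad* otherwise. Let $N_{\rm bad}$ count the bad slots up to $n$. By stationarity, (1) can be written as

$$
\Phi(n)=\mathbb E\sum_{t=1}^n\Big[\sum_{i=1}^Ug^i(X^i_t)-\sum_{i=1}^Kg^i(X^i_t)\,O^i_t\Big].
$$

The bracket is zero in a good slot, whatever the states are, and it never exceeds $\rho U$. Thus

$$
\Phi(n)\le\rho U\,\mathbb EN_{\rm bad}. \tag{10}
$$

All users finish initialization at the same time $t_0$, and $\mathbb Et_0\le KD$. *Mark* $t_0$ and every slot at whose end some user redraws or commits a fault. From $t_0$ on, the allocation changes only at marked times. For a marked time $t$, let $Y_t$ count the bad slots after $t$, up to and including the next marked time.

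If the allocation chosen at $t$ is good, then $Y_t=0$. Otherwise, fix a user who shares its channel or is on a channel $i>U$. Unless another mark comes first, this user's next decision is marked:

- if it shares its channel, it redraws;
- if it is on a channel $i>U$, it redraws, drifts or selects $i$ again.

So $Y_t$ is at most the remaining length of this user's block. Given the history through the decisions at time $t$, its mean is at most $D$. That history also determines whether $t$ is marked.

Now take expectations in

$$N_{\rm bad}\le t_0+\sum_{t\le n}\mathbf 1\{t\text{ is marked}\}\,Y_t.$$

Write $\Lambda=\Lambda(n)$. By Theorem 2, the expected total number of faults is at most $U\Lambda$. Drifts are faults, so by Lemma 1 the expected number of redraws is at most $\kappa(1+U\Lambda)$. Therefore

$$
\mathbb EN_{\rm bad}\le D\big[K+1+U\Lambda+\kappa(1+U\Lambda)\big]\le3\kappa UD\Lambda,
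$$

where the last step uses $\kappa\ge1$ and $\Lambda\ge K+2$. With (10) and $\kappa\le2U^U$, this gives $\Phi(n)\le6\rho DU^{U+2}\Lambda(n)$. ∎
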